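# When every fixed proper prior gives an inconsistent Bayes factor

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When the number of parameters grows with the sample size, standard Bayes factors can be inconsistent, and the usual remedy is a better prior. We show that there may be none. We construct a normal group means problem, with known variance, random allocation to groups and two specially designed sets of means, in which a uniformly consistent test exists but every pair of fixed proper priors is inconsistent at some parameter value. We also find the exact rate at which such failures are possible. For a nonincreasing sequence $\varepsilon_n\to0$, a selection rule with error uniformly at most $\varepsilon_n$ guarantees consistent fixed priors, for all pairs of dominated models, if and only if $\sum\varepsilon_n<\infty$. Any uniform rate suffices if the priors may depend on $n$, or if the observations are independent normal with known variance and a fixed design.

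**KEYWORDS**

Bayes factors; consistency; Findley's counterexample; group means; growing dimension; sample-size-dependent priors.

## 1. Background

### 1.1. *Consistency of Bayes factors*

Suppose that a sequence of observations comes from one of two models, $M_0$ and $M_1$, with disjoint nonempty parameter sets $\Theta_0$ and $\Theta_1$. A parameter $\theta$ specifies the law $P_\theta$ of the whole sequence, so the number $p$ of unknowns affecting the first $n$ observations may grow with $n$. We assume throughout that the models are *dominated*: for each $n$, the first $n$ observations have densities $f_n(\mathbf x\mid\theta)$ with respect to one $\sigma$-finite measure.

Given proper priors $\pi_0$ and $\pi_1$, put

$$m_{k,n}(\mathbf x)=\int_{\Theta_k}f_n(\mathbf x\mid\theta)\,\pi_k(d\theta),\qquad W_n=\frac{m_{1-k,n}(\mathbf x)}{m_{k,n}(\mathbf x)}\quad\text{when the true }\theta\in\Theta_k .$$

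Thus $W_n$ is the Bayes factor in favor of the wrong model. The priors are *fixed* if they depend neither on $n$ nor on the data. They are *consistent* if $W_n\to0$ in $P_\theta$-probability for every $\theta$. A selection rule has *error at most $\varepsilon_n$* if, for every $n$ and $\theta$, its choice after $n$ observations is wrong with probability at most $\varepsilon_n$.

### 1.2. *Problems when p grows with n*

Bayarri et al. [2] developed their prior-based information criterion (PBIC) partly in response to two counterexamples to BIC. In Stone's [19], the number of group means grows. In Findley's [9], information accumulates only at rate $\log n$. They point out ([2], Section 5.5) that Bayesian theory offers no assurance of consistency once $p$ grows, and PBIC itself has a region of inconsistency. This raises three problems.

**Problem 1. Is there always a consistent prior?** Some consistent selection rule must of course exist. The question is whether that is enough.

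**Problem 2. How much misleading evidence is unavoidable?** For fixed $p$ and regular models, the prior contributes the bounded term that BIC omits. In general, we ask how small $W_n$ can be kept at all $\theta$ simultaneously.

**Problem 3. Must the prior depend on n?** The priors behind PBIC involve the sample size and the design. Is such dependence ever indispensable?

### 1.3. *Earlier work*

Consistency with growing $p$ has been studied for particular families of priors in [3, 14, 20]; see [5] for a review. General theorems either allow an exceptional set of prior probability zero, following Doob [7], or impose conditions on a given prior [12, 18]. The counterexamples of [6, 10] show that certain priors, indeed topologically most priors, are inconsistent. They do not exclude all priors.

The closest negative results are those of Robins and Ritov [16] and Ritov et al. [15]. In their stratified sampling example, priors that ignore the known sampling probabilities fail, while priors built from those probabilities can succeed. The results of [15] that apply to every prior concern the simultaneous $\sqrt n$-estimation of all linear functionals, and bias under a stopping rule chosen against the prior. Here there is one binary question, the sample sizes are deterministic, and the prior may use full knowledge of the sampling scheme. We know of no earlier dominated example with a uniformly consistent test and no consistent priors.

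Our positive results adapt familiar ideas. Section 4 combines least favorable mixtures, as in the tests of Le Cam and Birgé [4], with the ordering argument behind Ekeland's principle [8]. Ryabko [17] obtained a related $O(\log n)$ bound for prediction by Bayesian mixtures. The Appendix uses a fixed point to turn a bound on average into a bound everywhere, in the spirit of Levin [13].

### 1.4. *Overview of the paper*

Section 2 states the answers to Problems 1 and 2. Section 3 contains the main contribution, the construction that defeats all fixed proper priors. Section 4 proves the matching positive results. Section 5 treats consistency, Findley's example, Problem 3, and normal means with a fixed design.

## 2. The solution

### 2.1. *The group means problem with random allocation*

Let $\mathcal G_1,\mathcal G_2,\dots$ be known, disjoint, finite sets of groups. At time $n$ a group $G_n$ is drawn uniformly from $\mathcal G_n$, and we observe $G_n$ and

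$$X_n=\mu_{G_n}+e_n,\qquad e_n\sim N(0,1). \tag{1}$$

All the $G_n$ and $e_n$ are independent. The parameter $\theta$ is the sequence of all group means, and each model is a set of such sequences, with the $\sigma$-field generated by the coordinates. For every $n$ the likelihood is that of a normal linear model with finitely many parameters and an ancillary design.

### 2.2. *The main results*

**Theorem 2.1.** *Let $b_n\ge1$.*

*(a) If $\sum 1/b_n<\infty$, then any two dominated models have fixed discrete proper priors for which $W_n/b_n\to0$ almost surely at every $\theta$.*

*(b) If $\sum 1/b_n=\infty$, there are two models of the form (1) with the following property. For every pair of fixed proper priors there is a $\theta$ at which*

$$\limsup_n W_n/b_n=\infty\ \text{ a.s.},\qquad \limsup_n P_\theta(W_n>Kb_n)\ge\tfrac12\ \text{ for every }K. \tag{2}$$

On the scale of BIC, suitable priors therefore keep $2\log W_n$ eventually below $(2+o(1))\log n$, however fast $p$ grows. This is the BIC penalty for two parameters, and the constant 2 cannot be lowered in general.

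**Theorem 2.2.** *Let $1\ge\varepsilon_1\ge\varepsilon_2\ge\cdots>0$ with $\varepsilon_n\to0$.*

*(a) If $\sum\varepsilon_n<\infty$, then any two dominated models admitting a rule with error at most $\varepsilon_n$ have fixed discrete proper priors for which $W_n\to0$ almost surely at every $\theta$.*

*(b) If $\sum\varepsilon_n=\infty$, there are two dominated models admitting a rule with error at most $\varepsilon_n$ for which no fixed proper priors are consistent. If $n\varepsilon_n$ is unbounded, the observations can be taken independent.*

The parameter sets in the counterexamples are unbounded and built for the purpose; they are not linear subspaces. Improper priors are not considered. The positive results assert existence and give no closed-form priors.

## 3. Two models that defeat every prior

To avoid misleading evidence at a location in the sample space, a model must put prior mass on parameters that explain observations there. We arrange that each parameter defends $L$ locations for its own model and creates one new location that the other model must defend. Lemma 3.1 shows that a finite amount of prior mass cannot meet all of these demands.

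### 3.1. *An inequality for prior weights*

Fix positive numbers $\lambda_1,\dots,\lambda_N$ with sum 1, and let $\lambda_*$ be the smallest. Choose $\alpha\in(0,1)$, and then an integer $L\ge2$, so that

$$\lambda_*^{\alpha-1}\le2,\qquad L^{\alpha-1}\le\lambda_* . \tag{3}$$

A finitely supported probability distribution $q$ on the positive integers has $N$ *slices* $q^1,\dots,q^N$, defined as follows. List its mass from the largest point down to the smallest. Cut the list into consecutive portions of sizes $\lambda_1,\dots,\lambda_N$, splitting atoms where necessary, and normalize each portion. Then $q=\sum_t\lambda_tq^t$, and each support point of $q^t$ is at least as large as each support point of $q^{t+1}$.

Consider all tuples $c=(t;v_1,\dots,v_L)$ of positive integers with $t\le N$. Give them distinct even codes $[c]$ with $[c]>\max_i v_i$. Define distributions $q_v$ on $\{1,\dots,v\}$ recursively. If $v$ is not a code, $q_v$ is the point mass $\delta_v$. Otherwise,

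$$q_{[c]}=\frac13\,\delta_{[c]}+\frac1{3L}\sum_{i=1}^L\left(q_{v_i}+q_{v_i}^t\right). \tag{4}$$

In both cases $q_v(v)\ge1/3$. Let $r_t(v)$ be the largest support point of $q_v^t$, so that $v=r_1(v)\ge\dots\ge r_N(v)$.

Call $c$ *admissible* if $v_i<r_t(v_{i+1})$ for all $i<L$. The intervals $[r_t(v_i),v_i]$ are then disjoint. Any set on which $r_t$ is unbounded contains the entries $v_1,\dots,v_L$ of an admissible tuple with this $t$.

Let $w$ be a finite measure on the admissible tuples, and write $t(c)$, $v_i(c)$ for the entries of $c$. Define

$$R(v)=w\{c:[c]=v\},\qquad S_s(v)=\frac1L\sum_{i=1}^L\ \sum_{c:\,v_i(c)=v}w(c)\left(1_{\{t(c)\ge s\}}+\lambda_*\right),\quad 1\le s\le N .$$

**Lemma 3.1.** *Let $\omega_v>0$ satisfy $\sum_{v\ge x}\omega_v\le2\omega_x$ for all $x$. Then at least one of the following holds.*

*(i) For some $s$, the function $r_s$ is unbounded on $\{v:S_s(v)+\omega_v\le13\lambda_sR(v)\}$.*

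*(ii) $R(v)=O(\omega_v)$ as $v\to\infty$.*

**Proof.** Suppose (i) fails. Then there is an $x_0$ such that, for all $s$ and $v$,

$$r_s(v)\ge x_0\quad\Longrightarrow\quad13\lambda_sR(v)<S_s(v)+\omega_v . \tag{5}$$

Fix $x\ge x_0$ and put

$$D=\sum_vR(v)\,q_v(x)^\alpha=\sum_cw(c)\,q_{[c]}(x)^\alpha<\infty .$$

If $q_v(x)>0$, then $v\ge x$, so there is a largest index $s(v)$ with $r_{s(v)}(v)\ge x$. Applying (5) with this index gives

$$13D\le\sum_cw(c)\,T_c+\frac{2\omega_x}{\lambda_*}, \tag{6}$$

where, for $c=(t;v_1,\dots,v_L)$,

$$T_c=\frac1L\sum_{i:\,q_{v_i}(x)>0}\frac{q_{v_i}(x)^\alpha}{\lambda_{s(v_i)}}\left(1_{\{t\ge s(v_i)\}}+\lambda_*\right).$$

Write $\psi=3q_{[c]}(x)$. By (4), the averages over $i$ of $q_{v_i}(x)$ and of $q^t_{v_i}(x)$ are each at most $\psi$. We split $T_c$ into three parts.

- The terms carrying the factor $\lambda_*$ total at most $L^{-1}\sum_iq_{v_i}(x)^\alpha\le\psi^\alpha$, by concavity.
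- Among the indicator terms, at most one has $r_t(v_i)\le x$, because $x$ then lies in $[r_t(v_i),v_i]$. By (3), it is at most $(L\psi)^\alpha/(L\lambda_*)\le\psi^\alpha$.
- Every other nonzero indicator term has $r_t(v_i)>x$ and $t\ge s(v_i)$, which forces $s(v_i)=t$. The slices before the $t$-th then lie above $x$, and those after it lie below $x$. Hence $q_{v_i}(x)=\lambda_tq^t_{v_i}(x)$. By concavity and (3), these terms total at most $\lambda_t^{\alpha-1}\psi^\alpha\le2\psi^\alpha$.

Thus $T_c\le4\psi^\alpha\le12\,q_{[c]}(x)^\alpha$, and (6) gives $13D\le12D+2\omega_x/\lambda_*$. Since $D\ge R(x)/3$, it follows that $R(x)\le6\omega_x/\lambda_*$ for all $x\ge x_0$. This is (ii). □

### 3.2. *One block of observations*

Keep the notation above and fix $\delta\in(0,1)$. A *block* consists of $N$ observations of the form (1). The first is allocated among the $2L$ groups $(k,i)$, where $k\in\{0,1\}$ and $1\le i\le L$. Each later observation has a single group of its own.

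Choose $A\ge1$ so that all $N$ errors lie in $[-A,A]$ with probability at least $1-\delta$. On that event, moving the mean of an observation a distance $d$ from its true value multiplies the likelihood by at most

$$\exp(-d^2/2+dA). \tag{7}$$

Choose $B>0$ so that (7) is at most $\lambda_*$ for all $d\ge B$.

A *word* is a vector $\sigma=(\sigma_2,\dots,\sigma_N)$ of signs $\pm1$. For $t<N$, let $\sigma^{(t)}$ be $\sigma$ with $\sigma_{t+1}$ reversed, and let $\sigma^{(N)}=\sigma$. Assign to the pairs $(v,\sigma)$ distinct locations $z(v,\sigma)\in\{10A,10^2A,\dots\}$, with larger $v$ always receiving larger locations.

Let $\Gamma$ be the countably infinite set of pairs $\gamma=(c,\sigma)$ with $c=(t;v_1,\dots,v_L)$ admissible. We also use a default setting, written $\circ$. Under model $M_k$ the means are as follows.

| Setting | Group $(k,i)$ | Group $(1-k,i)$ | Observation $s\ge2$ |
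|---|---|---|---|
| $(c,\sigma)$ | $z(v_i,\sigma)$ | $z([c],\sigma^{(t)})$ | $B\sigma^{(t)}_s$ |
| $\circ$ | $0$ | $1$ | $0$ |

Write $g_{k,s}(\gamma)$ and $g_{k,s}(\circ)$ for the likelihoods of the first $s$ observations of the block, omitting the known allocation probabilities.

**Proposition 3.2.** *Let $w_0,w_1$ be finite measures on $\Gamma$, not both zero, and let $C>0$. Then there are $k\in\{0,1\}$, $\gamma^*\in\Gamma$ and $s\le N$ such that, under $M_k$ with setting $\gamma^*$,*

$$\sum_\gamma w_{1-k}(\gamma)g_{1-k,s}(\gamma)\ \ge\ \frac{\delta}{13\lambda_s}\Big[\sum_\gamma w_k(\gamma)g_{k,s}(\gamma)+Cg_{k,s}(\circ)\Big] \tag{8}$$

*with probability at least $(1-\delta)^2/2$.*

**Proof.** Put $w(c)=\sum_{k,\sigma}w_k(c,\sigma)$, with total mass $|w|$, and let

$$\omega_v=\max_\sigma\exp\{-z(v,\sigma)^2/4\}.$$

These numbers satisfy $\sum_{v\ge x}\omega_v\le2\omega_x$. Apply Lemma 3.1 with the sequence $2^N(|w|+C)\omega_v$.

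*Case (i).* Let $s$ be as in the lemma. Define

$$S^{k,\sigma,i}(v)=\sum_{c:\,v_i(c)=v}w_k(c,\sigma)\left(1_{\{t(c)\ge s\}}+\lambda_*\right)+(|w|+C)\omega_v,$$

$$R^{k,\sigma}(v)=w_{1-k}\{(c,\sigma'):[c]=v,\ \sigma'^{(t(c))}=\sigma\}.$$

Summing $L^{-1}\sum_iS^{k,\sigma,i}(v)$ over the $2^N$ pairs $(k,\sigma)$ gives $S_s(v)+2^N(|w|+C)\omega_v$. Summing $R^{k,\sigma}(v)$ gives $R(v)$. So each $v$ in the set supplied by the lemma has a pair $(k,\sigma)$ with

$$L^{-1}\sum_iS^{k,\sigma,i}(v)\le13\lambda_sR^{k,\sigma}(v).$$

By Markov's inequality, there is then a set $I$ of at least $(1-\delta)L$ indices with

$$S^{k,\sigma,i}(v)\le(13\lambda_s/\delta)\,R^{k,\sigma}(v),\qquad i\in I. \tag{9}$$

There are finitely many triples $(k,\sigma,I)$. One of them therefore satisfies (9) on a set of $v$ where $r_s$ is unbounded. From that set form an admissible $c^*=(s;v_1,\dots,v_L)$, and put $\gamma^*=(c^*,\sigma)$.

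With probability at least $(1-\delta)^2/2$, the first group is $(k,i)$ for some $i\in I$ and all errors lie in $[-A,A]$. The first $s$ true means are then $z=z(v_i,\sigma)$ and $B\sigma_2,\dots,B\sigma_s$. On this event, divide every likelihood in (8) by the true one.

Each setting counted in $R^{k,\sigma}(v_i)$ has exactly these means under $M_{1-k}$. So the left side of (8) is at least $R^{k,\sigma}(v_i)$.

In the bracket, each observation after the first contributes a factor of at most 1. Any possible first mean other than $z$ is at distance $d\ge0.9z\ge9A$, so by (7) it contributes at most $e^{-z^2/4}\le\omega_{v_i}$. The first mean equals $z$ only for settings $(c,\sigma)$ with $v_i(c)=v_i$. Such a setting has likelihood ratio 1 if $t(c)\ge s$. If $t(c)<s$, observation $t(c)+1$ has the wrong mean, and the ratio is at most $\lambda_*$. The bracket is thus at most $S^{k,\sigma,i}(v_i)$, and (9) gives (8).

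*Case (ii).* Take $s=1$ and fix any word $\sigma$. Let $\phi$ be the standard normal density. For odd $v$, put $z=z(v,\sigma)$ and consider a first observation $y\in[z-A,z+A]$. No code equals $v$.

For a setting $\gamma=(c,\sigma')$ with $[c]<v$, put

$$z_\gamma=z([c],\sigma'^{(t(c))}),\qquad d_\gamma=z+A-z_\gamma\in[0.9z,z].$$

Let $V_k(v)=\sum_{\gamma:[c]<v}w_k(\gamma)\phi(d_\gamma)$ and $V=V_0+V_1$. If the first group is $(k,i)$, the left side of (8) is at least $V_{1-k}(v)$. Fix a setting $\gamma_0$ of positive weight $w^0$ under $w_0$ or $w_1$. For large $v$ we have $V(v)\ge w^0\phi(d_{\gamma_0})\ge w^0\phi(z)$.

Now bound the bracket. Under $M_k$, a setting with $[c]<v$ gives group $(k,i)$ a mean at least $9A$ below $z_\gamma$. Its likelihood is therefore at most

$$\phi(d_\gamma+A)\le e^{-0.9z}\phi(d_\gamma).$$

In the same way $g_{k,1}(\circ)\le e^{-0.9z}\phi(d_{\gamma_0})$. By (ii), the settings with $[c]>v$ have total weight

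$$O(\omega_{v+1})=O(e^{-25z^2})=o(\phi(z)).$$

The bracket is thus $o(V(v))$ as $v\to\infty$ through odd values, uniformly in $k$, $i$ and $y$.

For some $k$, we have $V_{1-k}(v)\ge V(v)/2$ for infinitely many odd $v$. Take sufficiently large $v_1<\dots<v_L$ among them, and let $\gamma^*=((1;v_1,\dots,v_L),\sigma)$. Then (8) holds whenever the first group has the form $(k,i)$ and the first error lies in $[-A,A]$. □

### 3.3. *Proof of Theorem 2.1(b)*

**Step 1. The models.** List the finite sequences of positive integers as $\tau_1,\tau_2,\dots$, beginning with the empty sequence, so that each precedes its extensions. Time will be divided into consecutive blocks, with block $j$ attached to $\tau_j$. Enumerate the set $\Gamma$ of block $j$ as $\gamma_j(1),\gamma_j(2),\dots$.

Each infinite sequence $\xi=(\xi_1,\xi_2,\dots)$ of positive integers defines a point $\theta(k,\xi)$ of $M_k$. If $\tau_j=(\xi_1,\dots,\xi_d)$ for some $d\ge0$, block $j$ has setting $\gamma_j(\xi_{d+1})$. Otherwise it has the default setting. Let $\Theta_k$ consist of all the points $\theta(k,\xi)$. The two sets are disjoint, as the first block shows.

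The blocks are chosen recursively. Suppose blocks $1,\dots,j-1$ have been defined. For all $\xi$ extending $\tau_j$, the data in those blocks have the same law under $\theta(k,\xi)$; call the likelihood $h_{k,j}$. Put $\delta_j=2^{-j}$. Since normal densities are positive, there is a $\kappa_j>0$ such that, for both values of $k$,

$$h_{k,j}\ge\kappa_j\quad\text{and}\quad h_{1-k,j}\ge\kappa_jh_{k,j} \tag{10}$$

with probability at least $1-\delta_j$ under this law.

Because $\sum1/b_n$ diverges, block $j$ can be made long enough that

$$\Lambda_j=\sum_{n\in\text{block }j}\frac1{b_n}\ \ge\ \frac{13j}{\kappa_j\delta_j}.$$

Construct it as in Section 3.2, with $\delta=\delta_j$ and $\lambda_s=1/(\Lambda_jb_n)$, where $n$ is its $s$-th time. This completes the models, without reference to any prior.

**Step 2. Failure within a block.** Now let $\pi_0,\pi_1$ be given, and fix $j$. For $\gamma\in\Gamma$, let $w_k(\gamma)$ be the $\pi_k$-probability that block $j$ has setting $\gamma$. Every likelihood for the earlier blocks is at most 1. Hence, at the $s$-th time $n$ of the block,

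$$m_{k,n}\le h_{k,j}\sum_\gamma w_k(\gamma)g_{k,s}(\gamma)+g_{k,s}(\circ),\qquad m_{1-k,n}\ge h_{1-k,j}\sum_\gamma w_{1-k}(\gamma)g_{1-k,s}(\gamma).$$

Suppose first that $w_0,w_1$ are not both zero, and apply Proposition 3.2 with $C=1/\kappa_j$. It gives a model $k_j$, a setting $\gamma_j^*$ and a time $n_j$. When (8) and (10) both hold,

$$W_{n_j}\ge\kappa_j\delta_j\Lambda_jb_{n_j}/13\ge j\,b_{n_j}. \tag{11}$$

If $w_0=w_1=0$, both priors use only the default in this block. Take $k_j=0$, and let $n_j$ be the first time of the block. An observation $y$ in a group $(0,i)$ multiplies the previous Bayes factor by $e^{y-1/2}$. That previous factor exceeds some positive constant with probability at least $1-\delta_j$, whatever the true setting of block $j$. Choose $\gamma_j^*$ with all $v_i$ sufficiently large. On the same event, $W_{n_j}\ge jb_{n_j}$ whenever the group has the form $(0,i)$ and the error lies in $[-A,A]$.

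In either case, suppose $\theta\in\Theta_{k_j}$ has setting $\gamma_j^*$ in block $j$. Then $W_{n_j}\ge jb_{n_j}$ on the intersection of two events. One concerns the earlier blocks and has probability at least $1-\delta_j$. The other concerns only block $j$ and has probability at least $(1-\delta_j)^2/2$.

**Step 3. Failure infinitely often.** Start at the empty sequence. On reaching $\tau_j$, append the index of $\gamma_j^*$. This defines an infinite sequence $\xi$. One value $k$ equals $k_j$ for infinitely many of the blocks visited, and we take $\theta=\theta(k,\xi)$.

Along these blocks, $P_\theta(W_{n_j}\ge jb_{n_j})\ge(1-\delta_j)^3/2$, which gives the second assertion of (2). By the Borel–Cantelli lemmas, almost surely the events of the first kind fail only finitely often, while the independent events of the second kind occur infinitely often. This gives the first assertion. □

## 4. Choosing a good prior

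A dominated family has a countable subfamily with the same null sets [11]. We can therefore fix discrete priors $\pi_0^0,\pi_1^0$ under which $m_{k,n}>0$ almost surely, for all $n$ and all $\theta\in\Theta_k$. Define

$$H_n(u,v)=\frac{uv}{b_nu+v}+\frac{uv}{u+b_nv},\qquad H_n(0,0)=0 .$$

This function is symmetric, nondecreasing in each argument and homogeneous of degree one. For $u>0$, its derivative in $u$ is at least $\{v/(b_nu+v)\}^2$.

**Lemma 4.1.** *Let $I$ be a set of sample sizes. Suppose $0<\rho<\infty$ and $\sum_{n\in I}\int H_n(m_{0,n},m_{1,n})\le\rho$ for all discrete proper priors. For each $\eta\ge2\rho$ there are discrete proper priors $\pi_k$, within total variation distance $4\rho/\eta$ of $\pi_k^0$, such that*

$$\sum_{n\in I}E_\theta\left(\frac{W_n}{b_n+W_n}\right)^2\le9\eta\qquad\text{for every }\theta. \tag{12}$$

**Proof.** For a finite discrete measure $w\ge w^0=\pi_0^0+\pi_1^0$, let $m^w_{k,n}$ be the unnormalized marginals, and put

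$$F(w)=\sum_{n\in I}\int H_n(m^w_{0,n},m^w_{1,n}).$$

Then $F$ is nondecreasing, and homogeneity gives $F(w)\le\rho|w|$.

Write $w\preceq w'$ if $w\le w'$ and $F(w')-F(w)\ge\eta(|w'|-|w|)$. This is a partial order. If $w^0\preceq w$, then $\eta(|w|-2)\le\rho|w|$, so

$$|w|\le4,\qquad |w|-2\le4\rho/\eta. \tag{13}$$

A chain above $w^0$ contains a nondecreasing sequence whose masses tend to the supremum of the masses in the chain. Since $F$ is nondecreasing, the limit of this sequence is an upper bound for the chain. Zorn's lemma gives a maximal $w\succeq w^0$.

Maximality implies $F(w+t\delta_\theta)-F(w)<\eta t$ for all $\theta$ and $t>0$. Divide by $t$ and let $t\downarrow0$. For $\theta\in\Theta_k$, Fatou's lemma gives

$$\sum_{n\in I}E_\theta\left(\frac{V_n}{b_n+V_n}\right)^2\le\eta,\qquad V_n=m^w_{1-k,n}/m^w_{k,n}.$$

Normalize $w$ on each model. By (13), both normalizing constants lie in $[1,3]$, so $W_n\le3V_n$ and (12) follows. The second inequality in (13) gives the bound on total variation. □

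**Proof of Theorems 2.1(a) and 2.2(a).** Let $I$ contain all sample sizes. Since $H_n(u,v)\le(u+v)/b_n$, the lemma applies with $\rho=2\sum1/b_n$. By (12), the series $\sum\{W_n/(b_n+W_n)\}^2$ converges almost surely, so $W_n/b_n\to0$.

For Theorem 2.2(a), take $b_n=1$, so that $H_n(u,v)\le2\min(u,v)$. Integrating separately over the two decisions of the given rule shows that $\int\min(m_{0,n},m_{1,n})\le2\varepsilon_n$. The same argument then applies with $\rho=4\sum\varepsilon_n$. □

## 5. Consequences for consistency

### 5.1. *Proof of Theorem 2.2(b)*

Take the models of Theorem 2.1(b) with $b_n=1/\varepsilon_n$, and write $W_n'$ for the Bayes factor from those data. Let $U$ be an independent, unobserved uniform variable on $(0,1)$. Under $M_k$, at time $n$ we also observe

$$Y_n=\begin{cases}1-k,&U<\varepsilon_n/2,\\ k,&\text{otherwise.}\end{cases}$$

Selecting $M_{Y_n}$ has error at most $\varepsilon_n$.

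With probability at least $1/2$, all the $Y_n$ equal the true $k$. The first $n$ of these values have probability $\varepsilon_n/2$ under the wrong model, so on this event $W_n\ge\varepsilon_nW_n'/2$. For any priors, (2) therefore supplies a $\theta$ with $\limsup_nP_\theta(W_n>1)\ge1/4$.

If $n\varepsilon_n$ is unbounded, use instead independent reports of $k$ at times $1=t_1<t_2<\cdots$. The $j$-th report is reversed with probability $\beta_j=\varepsilon_{t_{j+1}}/2$. Following the latest report has error at most $\varepsilon_n$.

For $t_j\le n<t_{j+1}$, define $1/b_n=\beta_1\cdots\beta_j$. The reports multiply $W_n'$ by at least this amount. Choose $t_{j+1}\ge2t_j$ with

$$t_{j+1}\varepsilon_{t_{j+1}}\ge\frac4{\beta_1\cdots\beta_{j-1}}.$$

Each interval $[t_j,t_{j+1})$ then contributes at least 1 to $\sum1/b_n$. Taking the group means from Theorem 2.1(b) with this sequence $b_n$ finishes the proof. □

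### 5.2. *Findley's counterexample, for every prior*

Fix a known $a\ne0$. Under $M_k$, let

$$Y_i=\frac{ka}{\sqrt i}+e_i',\qquad e_i'\ \text{i.i.d. }N(0,1). \tag{14}$$

The likelihood ratio test based on the $Y_i$ has error tending to zero. Suppose that auxiliary data, independent of the $Y_i$, arrive alongside them. Their law has its own unknown parameter, ranging over a set that depends on the model. The test can ignore these data, but a Bayes factor must include them.

**Theorem 5.1.** *(a) If $|a|>\sqrt2$, consistent fixed proper priors exist for every pair of dominated auxiliary models.*

*(b) There is one pair of auxiliary models of the form (1) such that, whenever $0<|a|\le\sqrt2$, no fixed proper priors are consistent.*

**Proof.** Let $W_n'$ be the Bayes factor from the auxiliary data, and put $\ell_n=\sum_{i\le n}1/i$. Then

$$W_n=W_n'\exp(-a^2\ell_n/2+Z_n),\qquad Z_n=\pm a\sum_{i\le n}e_i'/\sqrt i .$$

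Here $Z_n$ is centered normal and independent of $W_n'$, and $Z_n=o(\log n)$ almost surely.

For (a), apply Theorem 2.1(a) with $b_n=n^r$, where $1<r<a^2/2$.

For (b), apply Theorem 2.1(b) with $b_n=n$. Since $\ell_n\le1+\log n$, we have $W_n\ge W_n'/(en)$ when $Z_n\ge0$. At the point given by (2), $\limsup_nP_\theta(W_n>K)\ge1/4$ for every $K$. □

Each $Y_i$ can be regarded as coming from a group of its own. Part (b) is thus a normal group means problem, with known variance and random allocation, that has a uniformly consistent test and no consistent fixed proper priors.

### 5.3. *Priors that depend on n*

Divide time into prescribed finite intervals $I_1,I_2,\dots$, and allow a new pair of proper priors on each. With $\varepsilon_n$ as in Theorem 2.2, put $T_j=\sum_{n\in I_j}\varepsilon_n$.

**Theorem 5.2.** *(a) If $T_j\to0$, then any two dominated models admitting a rule with error at most $\varepsilon_n$ have such a sequence of priors with $\sup_\theta P_\theta(W_n>\delta)\to0$ for all $\delta>0$. The priors can be chosen to converge in total variation to a fixed proper pair.*

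*(b) If $T_j$ is unbounded, there are two dominated models admitting such a rule for which no such sequence of priors is consistent.*

**Proof.** For (a), apply Lemma 4.1 on $I_j$ with $b_n=1$, $\rho=4T_j$ and $\eta=\max(2\rho,\sqrt\rho)$. Both $\eta$ and $\rho/\eta$ tend to zero.

For (b), repeat Section 3.3 with $b_n=1/\varepsilon_n$, placing each block inside a single interval. This is possible because $T_j$ is unbounded. Observations between blocks are given mean zero under every parameter, so they cancel from the Bayes factor and can be ignored. Step 2 uses only the priors in force during its own block, so (2) still holds. Now add the $Y_n$ of Section 5.1. □

Intervals of length one always satisfy the condition in (a). In the example of Theorem 5.1(b), there are consequently consistent priors depending on $n$ that converge in total variation, although no fixed proper priors are consistent. In particular, a limiting prior of the kind required in [1] need not inherit consistency when $p$ grows. Theorem 5.2 leaves open the case in which $T_j$ is bounded but does not tend to zero.

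### 5.4. *The group means problem with a fixed design*

The random allocation in Theorem 5.1(b) cannot be removed. The following result is proved in the Appendix.

**Theorem 5.3.** *Let $X_i\sim N(\mu_i,1)$ be independent, and let $\Theta_0,\Theta_1$ be arbitrary disjoint nonempty sets of sequences $\theta=(\mu_1,\mu_2,\dots)$. Suppose some rule has error at most $\varepsilon_n$, where $\varepsilon_n\to0$. Then there are fixed discrete proper priors with $\sup_\theta P_\theta(W_n>\delta)\to0$ for all $\delta>0$.*

After rescaling the group averages, this covers the group means problem of [2], with known variance, for any two hypotheses that admit a uniformly consistent test. It also applies to the example of Theorem 5.1(b) conditionally on any complete allocation sequence. There, every allocation has consistent priors of its own, but no priors chosen before the randomization are consistent.

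## 6. Appendix

**Proof of Theorem 5.3.**

**Step 1. A fixed point.** Put $\delta_j=2^{-j}$, and choose $n_1<n_2<\cdots$ with $\varepsilon_{n_j}\le\delta_j^3/12$. Call $[n_j,n_{j+1})$ *stage $j$*. Let $A_{k,j}$ be the event that the rule selects $M_k$ at time $n_j$.

For each $n$ in stage $j$, partition $\mathbb R^n$ into cubes of diameter $\delta_j$. For each cube and each model, choose one $\theta$ whose first $n$ coordinates lie in the cube, if there is one. Let $\mathcal A$ be the countable set of resulting pairs $(n,\theta)$.

Fix one base point in each model. Given $u\ge0$ on $\mathcal A$ with total mass $|u|\le1$, let $w$ put mass 1 at each base point and add mass $u(n,\theta)$ at $\theta$ for every pair. Put $Q_k=\sum_{\theta\in\Theta_k}w(\theta)P_\theta$. Let $V_{k,n}$ be the likelihood ratio of $Q_{1-k}$ to $Q_k$ on the first $n$ observations.

With $\chi(y)=\min\{1,\max(0,y-1)\}$, define

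$$F_{n,\theta}(u)=E_\theta\left[1_{A_{k,j}}\,\chi(V_{k,n}/\delta_j)\right]-\delta_j\qquad(\theta\in\Theta_k,\ n\text{ in stage }j).$$

Normal densities are positive and bounded, so this function is continuous in the $\ell^1$ norm of $u$.

Restrict $u$ to a finite set $\mathcal A'\subset\mathcal A$. Kakutani's fixed point theorem gives a $u$ that maximizes $u'\mapsto\sum u'(n,\theta)F_{n,\theta}(u)$ over the resulting simplex. Hence $F_{n,\theta}(u)\ge0$ wherever $u(n,\theta)>0$. If $|u|<1$, we also have $F_{n,\theta}(u)\le0$ throughout $\mathcal A'$.

**Step 2. A bound on the mass.** Fix $i,j,k$ and an event $E$ determined by $X_i$. Let $U$ be the $u$-mass of the pairs with $n\ge i$ in stage $j$, $\theta\in\Theta_k$ and $P_\theta(E^c)\le\delta_j/2$. Each such pair of positive mass satisfies

$$P_\theta(A_{k,j}\cap E\cap\{V_{k,n}>\delta_j\})\ge\delta_j/2.$$

Let $H$ be the event that $V_{k,n}>\delta_j$ for some $n\ge i$ in stage $j$. At the first such $n$, the event $A_{k,j}\cap E$ is already determined. Splitting $H$ according to that first time gives

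$$\delta_jU/2\le Q_k(A_{k,j}\cap E\cap H)\le\delta_j^{-1}Q_{1-k}(A_{k,j}\cap E).$$

Therefore

$$U\le2\delta_j^{-2}\sum_{\theta\in\Theta_{1-k}}w(\theta)\min\{\delta_j^3/12,\ P_\theta(E)\}. \tag{15}$$

Take $i=1$, let $E$ be the sure event, and sum over $k$. Since $|w|\le3$, stage $j$ has $u$-mass at most $\delta_j/2$. Thus $|u|\le1/2$, and $F_{n,\theta}(u)\le0$ on $\mathcal A'$.

**Step 3. Passing to the limit.** Let $u_m$ and $w_m$ correspond to finite sets increasing to $\mathcal A$. Define

$$c_i=\lim_{R\to\infty}\limsup_m\ u_m\{(n,\theta):n\ge i,\ |\mu_i|>R\}.$$

We show by induction that $c_i=0$. Suppose $c_1=\dots=c_{i-1}=0$. For a given $n$, only finitely many pairs have their first $n$ means in a given bounded set. The restrictions of the $u_m$ to $n<i$ are therefore tight, and so

$$\lim_{R\to\infty}\limsup_mw_m\{|\mu_i|>R\}=c_i.$$

Let $E=\{|X_i|>2R/3\}$, and let $\zeta_R$ be the probability that a standard normal variable exceeds $R/3$ in absolute value. Then $P_\theta(E^c)\le\zeta_R$ if $|\mu_i|>R$, and $P_\theta(E)\le\zeta_R$ if $|\mu_i|\le R/3$.

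Fix $J$ and take $R$ with $\zeta_R\le\delta_J/2$. Use (15) for stages $j\le J$ and the bound $\delta_j/2$ for later stages. This gives

$$u_m\{n\ge i,\ |\mu_i|>R\}\le\sum_{j\le J}\left[\frac{\delta_j}{6}\,w_m\{|\mu_i|>R/3\}+\frac{6\zeta_R}{\delta_j^2}\right]+\frac{\delta_J}2 .$$

Hence $c_i\le c_i/6+\delta_J/2$ for every $J$, and $c_i=0$.

Together with the bounds on the masses of the stages, this shows that the $u_m$ are tight on $\mathcal A$. A subsequence converges in $\ell^1$ to some $u$, and by continuity $F_{n,\theta}(u)\le0$ on all of $\mathcal A$.

For $(n,\theta)\in\mathcal A$ in stage $j$, with $\theta\in\Theta_k$, we obtain $P_\theta(V_{k,n}\ge2\delta_j)\le\delta_j+\varepsilon_{n_j}$. Two normal laws with identity covariance and means in the same cube differ by at most $\delta_j$ in total variation. So $P_\theta(V_{k,n}\ge2\delta_j)\le3\delta_j$ for every $\theta\in\Theta_k$. Normalizing $w$ on each model gives priors with $W_n\le\frac32V_{k,n}$, which proves the theorem. □
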